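\documentclass[runningheads,a4paper]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath}
\newcommand{\no}[1]{\overline{#1}}
\def\F{\mathcal F}
\def\G{\mathcal G}
\def\S{\mathcal S}
\def\C{\mathcal C}
\def\M{\mathcal M}
\def\prev{\mathbb P}
\def\PrF{\mathrm{Pr}_{\mathcal F}}

\title{Probabilistic support and iterated conditionals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\begin{document}
\maketitle

\begin{abstract}
A p-consistent family $\F$ of conditional events is known to p-entail $E|H$ exactly when the iterated conditional $(E|H)|\C(\F)$ equals 1, where $\C(\F)$ is the conjunction of the premises. We ask when its prevision is at least $P(E|H)$ under every coherent assessment that gives $\C(\F)$ positive prevision. We call this weaker relation \emph{p-support}. For any finite number of premises, we prove that the difference between the two values is the expected balance of a transfer of probability among possible worlds. Whether a world is a gain or a loss in this transfer depends only on logical relations and on an ordering of the worlds. We deduce that the two values always coincide if and only if neither gains nor losses are possible. For at most four premises, p-support holds if and only if no loss is possible. This criterion separates \emph{Affirmation of the consequent} from \emph{Denial of the antecedent} and \emph{Transitivity}. It remains sufficient for any number of premises, but with five it is no longer necessary. Finally, with an unbounded number of premises, deciding p-support is \#P-hard under Turing reductions, even when all possible worlds are listed in the input.
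\end{abstract}

\section{Introduction}
People often treat an argument as a reason for its conclusion although the argument is not valid. In the probabilistic study of reasoning, validity is usually explicated by the p-entailment of Adams (1975). This notion treats all invalid arguments alike: whenever it fails, probability 1 for the premises is coherent with probability 0 for the conclusion. Yet invalid arguments seem to differ in quality. From
\begin{quote}
\emph{If the patient has measles, then she has a rash}, and \emph{she has a rash},
\end{quote}
one cannot infer that she has measles, but supposing these premises should not make measles less credible.

The coherence-based theory of compound conditionals (Gilio \& Sanfilippo, 2014, 2019) gives a precise meaning to supposing conditional premises. A family $\F$ of conditional events has a conjunction $\C(\F)$, and an argument from $\F$ to $E|H$ determines an iterated conditional $(E|H)|\C(\F)$. Both are random quantities. The prevision $\mu$ of the second measures belief in the conclusion under the supposition of the premises. Gilio, Pfeifer, and Sanfilippo (2018) proved that two p-consistent premises p-entail $E|H$ if and only if this iterated conditional is the constant 1. Gilio and Sanfilippo (2021) extended the result to $n$ premises. The first of these papers closes with \emph{Denial of the antecedent} and \emph{Affirmation of the consequent}. In both cases every $\mu\in[0,1]$ is coherent, although the second argument has a recognized role in abduction. This suggests comparing $\mu$ with $P(E|H)$ rather than with 1:
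\begin{quote}
\emph{For which arguments does coherence alone guarantee that $\mu\geq P(E|H)$, whenever the conjunction of the premises has positive prevision?}
\end{quote}
For such arguments we say that $\F$ \emph{p-supports} $E|H$.

The closest earlier work is by Sanfilippo, Gilio, Over, and Pfeifer (2020). They verified the inequality for Affirmation of the consequent and for some related iterated conditionals, and they interpreted a product formula for two conditionals as uncorrelation (see also Gilio, Over, Pfeifer, \& Sanfilippo, 2023). Other work repairs invalid rules by adding premises (e.g., Castronovo, Pfeifer, \& Sanfilippo, 2026). We know of no general criterion for the inequality. Our question has an analogue in the universal correlation of partial orders (Winkler, 1983; Brightwell, 1985). There the distribution is uniform and a background order varies, whereas here the probability assessment varies.

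Our answer rests on an exact formula for $\mu-P(E|H)$. Every ordering of the possible worlds that satisfies the premises determines a transfer of probability, similar to the imaging of Lewis (1976). Some worlds are \emph{gains} for the conclusion and some are \emph{losses}, and $\mu-P(E|H)$ is the expected balance divided by $P(H)$. So p-support holds if losses are impossible. The main result is that the converse holds for up to four premises, under arbitrary logical relations among the events, and that four is best possible. The proof of the formula adapts an argument that Ayyer, Klee, and Schilling (2014) used for linear extensions of partial orders.

The paper is organized as follows. Section~\ref{SECT:PREL} recalls compound conditionals and defines p-support. Section~\ref{SECT:IMAG} proves the transfer formula, and Section~\ref{SECT:RULES} applies it to some inference rules. Section~\ref{SECT:MAIN} characterizes the identity $\mu=P(E|H)$ for any number of premises, and p-support for at most four. Section~\ref{SECT:MORE} gives a counterexample with five premises and shows that the general problem is \#P-hard.

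\section{Preliminaries}\label{SECT:PREL}
We write $AB$, $A\vee B$, and $\no{A}$ for conjunction, disjunction, and negation. We fix a partition of the sure event $\Omega$ into $m$ possible events, called \emph{worlds}, such that every event under consideration is a disjunction of worlds. For instance, the worlds may be the constituents generated by the argument. Events are identified with sets of worlds. Given $H\neq\emptyset$, a world \emph{verifies} the conditional event $E|H$ if it is in $EH$, and \emph{falsifies} it if it is in $\no{E}H$. At the other worlds $E|H$ is \emph{void}. We identify $E$ with $E|\Omega$.

All families of conditional events are finite. A family is \emph{p-consistent} if it is coherent to give probability 1 to all its members. It then \emph{p-entails} $E|H$ if this assessment forces $P(E|H)=1$. The next two definitions are due to Gilio and Sanfilippo (2019).

\begin{definition}
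The \emph{conjunction} $\C(\S)$ of a family $\S$, with prevision $\nu_\S=\prev[\C(\S)]$, is defined recursively, starting from $\nu_\emptyset=1$. It is a random quantity conditional on the disjunction $H_\S$ of the conditioning events of $\S$. Its value at a world $w$ is $0$ if $w$ falsifies a member of $\S$. Otherwise its value is $\nu_{\S_w}$, where $\S_w$ consists of the members of $\S$ that are void at $w$.
\end{definition}

\begin{definition}
Given $\C(\F)\neq0$, the \emph{iterated conditional} $(E|H)|\C(\F)$ is the random quantity $\C(\F\cup\{E|H\})+\mu(1-\C(\F))$, where $\mu$ is its prevision.
\end{definition}

Linearity of prevision gives $\nu_{\F\cup\{E|H\}}=\mu\,\nu_\F$. We now introduce the relations studied in this paper.

\begin{definition}\label{DEF:SUPP}
A p-consistent family $\F$ \emph{p-supports} $E|H$ if $\mu\geq P(E|H)$ for every coherent assessment with $\nu_\F>0$. It is \emph{p-irrelevant} to $E|H$ if $\mu=P(E|H)$ for every such assessment.
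\end{definition}

Thus p-support means that $\nu_{\F\cup\{E|H\}}\geq\nu_\F P(E|H)$ for all coherent assessments. It is implied by p-entailment. Conditioning events of probability zero are allowed in the definition.

We compute previsions by means of orderings $\pi=(\pi_1,\ldots,\pi_m)$ of the worlds. An ordering \emph{satisfies} $E|H$ if its first world in $H$ verifies $E|H$. It is a \emph{model} of a family if it satisfies all the members. Given positive weights $p_w$ on the worlds, not necessarily with sum 1, we set $p(A)=\sum_{w\in A}p_w$ and $P(A|K)=p(AK)/p(K)$. Draw worlds independently according to $P$, and list them in order of first appearance. The ordering $\pi$ is obtained with probability
\begin{equation}\label{EQ:LUCE}
\Pr(\pi)=\prod_{j=1}^m\frac{p_{\pi_j}}{t_j(\pi)},\qquad t_j(\pi)=p_{\pi_j}+\cdots+p_{\pi_m}.
\end{equation}
We call the numbers $t_j$ \emph{tails}. The product of the numerators does not depend on $\pi$. By construction, the ordering induced on a subset of the worlds has a law of the same form, with tails computed within that subset. The same holds for the ordering of the remaining worlds, given an initial segment.

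The following representation is essentially known (van Fraassen, 1976; McGee, 1989; Flaminio, Godo, \& Hosni, 2020; Flaminio, Gilio, Godo, \& Sanfilippo, 2023). We include a proof of the form that we need.

\begin{lemma}\label{LEM:REPR}
Let $\S$ range over the subfamilies of a given family. For all positive weights, the assessment $\nu_\S=\Pr(\pi\text{ is a model of }\S)$ is coherent. Every coherent assessment on the conjunctions $\C(\S)$ is a limit of such assessments. Moreover, a family is p-consistent if and only if it has a model.
\end{lemma}
\begin{proof}
A coherent assessment extends coherently to any further conditional random quantities (Holzer, 1985). In particular, it extends to a conditional probability $P(A|K)$ defined for all events $A$ and $K\neq\emptyset$. By linearity, for $\S\neq\emptyset$,
\begin{equation}\label{EQ:REC}
\nu_\S=\sum_w P(w|H_\S)\,\nu_{\S_w},
\end{equation}
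where $w$ ranges over the worlds of $H_\S$ that falsify no member of $\S$. Each $\S_w$ is a proper subfamily of $\S$, so $\nu_\S$ is a fixed polynomial in the values of $P$.

If $P$ comes from positive weights, then (\ref{EQ:REC}) defines ordinary conditional expectations, which are coherent. The numbers $\Pr(\pi\text{ is a model of }\S)$ obey the same recursion, as we see by conditioning on the first draw that falls in $H_\S$. For a general $P$, set $\Omega_0=\Omega$ and $\Omega_{k+1}=\{w\in\Omega_k:P(w|\Omega_k)=0\}$. Give each $w\in\Omega_k\setminus\Omega_{k+1}$ the weight $\varepsilon^kP(w|\Omega_k)$. The resulting conditional probabilities tend to $P$ as $\varepsilon\to0$.

Finally, if $\F$ is p-consistent, then $\nu_\F=1$ is coherent (Gilio \& Sanfilippo, 2019, Theorem 17), so $\F$ has a model. Conversely, given a model $\pi$, set $P(A|K)=1$ if $\pi$ satisfies $A|K$, and $P(A|K)=0$ otherwise. This is a conditional probability with value 1 on $\F$. \qed
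\end{proof}

From now on $\F$ is p-consistent, and its members are called \emph{premises}. We denote by $\M$ the set of its models, and by $\PrF$ the law (\ref{EQ:LUCE}) conditioned on $\M$. By Lemma~\ref{LEM:REPR}, it suffices in Definition~\ref{DEF:SUPP} to consider positive weights. For these,
\[
\mu=\PrF(\pi\text{ satisfies }E|H).
\]

\section{Iterated conditionals and transfer of probability}\label{SECT:IMAG}
In this section we define gains and losses. Then we express $\mu-P(E|H)$ in terms of them.

\subsection{Gains and losses}
A world is \emph{available} after a sequence of worlds if every premise that it falsifies is verified by some term of the sequence. Adding terms preserves availability. A sequence of distinct worlds is \emph{admissible} if each term is available after the preceding ones. The models are exactly the admissible sequences of length $m$. Every admissible sequence extends to a model: append the missing worlds in the order in which they occur in any given model. (In combinatorial terms, the admissible sequences form an antimatroid.)

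\begin{definition}\label{DEF:GAIN}
Let an admissible sequence containing a world of $H$ be given.
\begin{enumerate}
\item If a term $w$ falsifies some premise, its \emph{parent} is the term whose arrival makes $w$ available. Equivalently, take the first verifier of each premise falsified by $w$; the parent is the latest of these.
\item The \emph{pivot} is the first term in $H$. A world is \emph{ready} if it is available after the terms that precede the pivot.
\item The \emph{image} $\rho(w)$ of a term $w$ is $w$ itself if $w$ is ready. Otherwise it is the image of the parent of $w$.
\item The \emph{target} $T$ is the material conditional $\no{H}\vee E$ if the pivot verifies $E|H$. It is the conjunction $EH$ if the pivot falsifies $E|H$.
\item A term $w$ is a \emph{gain} if $w\notin T$ and $\rho(w)\in T$. It is a \emph{loss} if $w\in T$ and $\rho(w)\notin T$. Otherwise it is \emph{neutral}.
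\end{enumerate}
\end{definition}

No probabilities occur in this definition. The terms up to and including the pivot are ready, hence neutral. A term is not ready exactly when it has a parent at or after the pivot. Extending a sequence does not change the image or the status of its terms. When $H=\Omega$, the target is always $E$, and the ready worlds are those that falsify no premise.

Given weights, we denote by $\Delta$ the total weight of the gains of a sequence minus the total weight of its losses. For a model $\pi$, with image map $\rho_\pi$ and target $T$,
\[
\Delta(\pi)=p(\rho_\pi^{-1}(T))-p(T).
\]

\subsection{The transfer formula}
\begin{theorem}\label{THM:TRANSFER}
For every p-consistent family $\F$, every conditional event $E|H$, and all positive weights,
\begin{equation}\label{EQ:TRANSFER}
\prev[(E|H)|\C(\F)]=P(E|H)+\frac{1}{p(H)}\sum_{\pi\in\M}\PrF(\pi)\,\Delta(\pi).
\end{equation}
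\end{theorem}
\begin{proof}
For $1\leq j<m$, let $s_j$ exchange the terms in positions $j$ and $j+1$ of a model if the result is a model, and do nothing otherwise. This is an involution of $\M$. The exchange fails exactly when $\pi_j$ is the parent of $\pi_{j+1}$. An exchange alters no tail other than $t_{j+1}$, so
\begin{equation}\label{EQ:SWAP}
\Pr(s_j\pi)\,t_{j+1}(s_j\pi)=\Pr(\pi)\,t_{j+1}(\pi).
\end{equation}

Write $\M(\sigma)$ for the set of models that begin with $\sigma$. Fix an admissible sequence $u$ of $k-1\geq0$ worlds outside $H$. Fix also distinct worlds $h,r\in H$, both available after $u$. We claim that
\begin{equation}\label{EQ:KEY}
\sum_{\pi\in\M(uh)}\Pr(\pi)\,p(\rho_\pi^{-1}(r))=\sum_{\lambda\in\M(uhr)}\Pr(\lambda)\,t_{k+1}(\lambda).
\end{equation}
For $k<j\leq m$, let $\partial_j=s_{k+1}\circ s_{k+2}\circ\cdots\circ s_{j-1}$, with $\partial_{k+1}$ the identity. This is a bijection of $\M(uh)$. It moves $\pi_j$ to the left until it meets its parent, then moves the parent in the same way, and so on, stopping at position $k+1$. Consider the chain formed by $\pi_j$, its parent, the parent of its parent, and so on. The world that arrives in position $k+1$ is the last member of this chain lying after the pivot $h$. Since $r$ is ready and lies after the pivot, this world is $r$ if and only if $\rho_\pi(\pi_j)=r$. Hence the left side of (\ref{EQ:KEY}) equals
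\[
\sum_{\lambda\in\M(uhr)}\ \sum_{j=k+1}^m\Pr(\lambda^j)\,\bigl(t_j(\lambda^j)-t_{j+1}(\lambda^j)\bigr),
\]
where $\lambda^j=\partial_j^{-1}\lambda$ and $t_{m+1}=0$. Set $a_j=\Pr(\lambda^j)t_j(\lambda^j)$ and $a_{m+1}=0$. As $\lambda^{j+1}=s_j\lambda^j$, equation (\ref{EQ:SWAP}) shows that the $j$-th term of the inner sum is $a_j-a_{j+1}$. The inner sum is therefore $a_{k+1}=\Pr(\lambda)t_{k+1}(\lambda)$, which proves (\ref{EQ:KEY}).

Now $s_k$ maps $\M(uhr)$ onto $\M(urh)$. By (\ref{EQ:SWAP}), the right side of (\ref{EQ:KEY}) is symmetric in $h$ and $r$, and hence so is the left side. If $h$ or $r$ is not available after $u$, the left side is zero in both orders. Let $\M^+$ be the set of models that satisfy $E|H$, and let $\M^-=\M\setminus\M^+$. Summing over all $u$, all $h\in EH$, and all $r\in\no{E}H$, we obtain
\begin{equation}\label{EQ:BALANCE}
\sum_{\pi\in\M^+}\Pr(\pi)\,p(\rho_\pi^{-1}(\no{E}H))=\sum_{\pi\in\M^-}\Pr(\pi)\,p(\rho_\pi^{-1}(EH)).
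\end{equation}
By the definition of the target,
\[
\Delta(\pi)=\left\{\begin{array}{ll}
p(\no{E}H)-p(\rho_\pi^{-1}(\no{E}H)), &\mbox{ if }\pi\in\M^+,\\[2pt]
p(\rho_\pi^{-1}(EH))-p(EH), &\mbox{ if }\pi\in\M^-.
\end{array}\right.
\]
As $\PrF(\M^+)=\mu$, it follows from (\ref{EQ:BALANCE}) that
\[
\sum_{\pi\in\M}\PrF(\pi)\Delta(\pi)=\mu\,p(\no{E}H)-(1-\mu)\,p(EH)=\mu\,p(H)-p(EH).
\]
Dividing by $p(H)$ gives (\ref{EQ:TRANSFER}). \qed
\end{proof}

\begin{corollary}\label{COR:SUFF}
If no model of the p-consistent family $\F$ contains a loss, then $\F$ p-supports $E|H$.
\end{corollary}
\begin{proof}
Every term of the sum in (\ref{EQ:TRANSFER}) is nonnegative. \qed
\end{proof}

\begin{remark}
For $H=\Omega$, formula (\ref{EQ:TRANSFER}) becomes
\begin{equation}\label{EQ:IMAGING}
\prev[E|\C(\F)]=\sum_{\pi\in\M}\PrF(\pi)\,P(\rho_\pi^{-1}(E)).
\end{equation}
Here $\rho_\pi$ does not depend on $E$. It fixes the worlds that falsify no premise, and it sends every other world to one of them. So, for positive weights, supposing $\C(\F)$ is a mixture of imagings (Lewis, 1976; G\"ardenfors, 1982), with coefficients that depend on $P$. For a single premise it is Adams conditioning to conditional probability 1 (Bradley, 2005).
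\end{remark}

\begin{remark}
When the models are the linear extensions of a partial order, the maps $\partial_j$ are, up to reversal of the order, the extended promotion operators of Ayyer et al.\ (2014). The telescoping step above is the computation behind their Theorem 4.5, from which (\ref{EQ:IMAGING}) can be derived in that special case.
\end{remark}

\section{Some inference rules}\label{SECT:RULES}
In this section we apply Corollary~\ref{COR:SUFF} to rules that are not p-valid. The events denoted by single letters are logically independent.

\paragraph{Affirmation of the consequent:} from $\{C,\,C|A\}$ to $A$. The target is $A$. The world $AC$ is ready, and in every model it is the parent of $A\no{C}$. So there is no loss, and we recover the inequality of Sanfilippo et al.\ (2020). Moreover, $\no{A}C$ is ready, and the image of $\no{A}\,\no{C}$ is the first term of the model. For positive weights, (\ref{EQ:IMAGING}) thus reads $\mu=P(A)+\mu P(\no{A}\,\no{C})$, that is, $\mu=P(A|(A\vee C))$.

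\paragraph{Abduction with several explanations:} from $\{C,\,C|A_1,\ldots,C|A_n\}$ to $A_1\vee\cdots\vee A_n$. The ready worlds are those of $C$, and the premise $C$ is verified by the first term of each model. A world of the target that is not ready falsifies some of the premises $C|A_i$, and its parent verifies one of them. This parent is ready and belongs to the target. So p-support holds for every $n$.

\paragraph{Combining evidence:} from $\{C|A_1,\ldots,C|A_n\}$ to $C|A_1\cdots A_n$, with $n\geq2$. A world that is not ready lies in $\no{C}$, and its parent lies in $C$ and is ready. If the pivot verifies the conclusion, the target contains $C$. Otherwise the target is contained in $C$. In neither case is a loss possible, so p-support holds.

\section{Iterated conditionals and p-support}\label{SECT:MAIN}
In this section we study the converse of Corollary~\ref{COR:SUFF}. The difficulty is that gains may compensate for losses. The next lemma isolates a part of the sum in (\ref{EQ:TRANSFER}).

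\begin{lemma}\label{LEM:TEST}
Let $\sigma$ be an admissible sequence that contains a world of $H$ and has only neutral terms. Let $Y$ be a nonempty set of worlds not in $\sigma$, and suppose that the set $O$ of orderings $\tau$ of $Y$ with $\sigma\tau$ admissible is nonempty. If $\F$ p-supports $E|H$, then for all positive weights on $Y$,
\begin{equation}\label{EQ:TEST}
\sum_{\tau\in O}\frac{\Delta(\sigma\tau)}{\prod_j t_j(\tau)}\geq0,
\end{equation}
where the tails are computed within $\tau$. If $\F$ is p-irrelevant to $E|H$, equality holds.
\end{lemma}
\begin{proof}
By Theorem~\ref{THM:TRANSFER}, $\sum_{\pi\in\M}\Delta(\pi)/\prod_jt_j(\pi)\geq0$ for all positive weights. Choose $\tau_0\in O$ and extend $\sigma\tau_0$ to a model $\sigma\tau_0z_1\cdots z_l$. Multiply the inequality by $p_{z_l}$ and let $p_{z_l}\to0$. Only the models ending with $z_l$ survive. We obtain the same inequality for the admissible orderings of the other $m-1$ worlds. Repeat this step with $z_{l-1},\ldots,z_1$. The result is the case $i=1$ of
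\begin{equation}\label{EQ:STEP}
\sum_{\pi}\frac{\Delta(\pi)}{\prod_{j\geq i}t_j(\pi)}\geq0,
\end{equation}
where $\pi$ ranges over the admissible orderings of the worlds of $\sigma\tau_0$ that begin with $\sigma_1,\ldots,\sigma_{i-1}$.

Assume (\ref{EQ:STEP}) for some $i$ not exceeding the length of $\sigma$. The world $\sigma_i$ is neutral in each $\pi$ of the sum. Indeed, if none of $\sigma_1,\ldots,\sigma_{i-1}$ is in $H$, then $\sigma_i$ is ready. Otherwise the pivot, the target, and the image of $\sigma_i$ are the same in $\pi$ as in $\sigma$. So no $\Delta(\pi)$ depends on $p_{\sigma_i}$. Multiply (\ref{EQ:STEP}) by $p_{\sigma_i}$ and let $p_{\sigma_i}\to\infty$. This weight occurs in exactly one tail of the denominator if $\pi_i=\sigma_i$, and in at least two otherwise. The limit is therefore (\ref{EQ:STEP}) for $i+1$. At the end of $\sigma$ we reach (\ref{EQ:TEST}). All these steps also preserve equalities. \qed
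\end{proof}

\begin{theorem}\label{THM:IRR}
Let a p-consistent family $\F$, of any size, and a conditional event $E|H$ be given.\\
$(i)$ If $\F$ p-supports $E|H$, then in every model each loss is preceded by a gain.\\
$(ii)$ $\F$ is p-irrelevant to $E|H$ if and only if no model contains a gain or a loss.
\end{theorem}
\begin{proof}
Suppose that a model has a term that is not neutral, and let $x$ be the first such term. Let $\sigma$ consist of the terms before $x$; these include the pivot. For $Y=\{x\}$, the sum in (\ref{EQ:TEST}) is $1$ if $x$ is a gain, and $-1$ if $x$ is a loss. By Lemma~\ref{LEM:TEST}, p-support excludes the second case and p-irrelevance excludes both. The remaining implication of $(ii)$ follows from Theorem~\ref{THM:TRANSFER}. \qed
\end{proof}

We now show that, with at most four premises, a possible loss can never be compensated under all assessments. There is no restriction on the number of worlds or on the logical relations.

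\begin{theorem}\label{THM:MAIN}
Let $\F$ be a p-consistent family of at most four conditional events. Then $\F$ p-supports $E|H$ if and only if no model of $\F$ contains a loss.
\end{theorem}
\begin{proof}
$(\Leftarrow)$. This is Corollary~\ref{COR:SUFF}.

$(\Rightarrow)$. Assume that p-support holds and that some model contains a loss. Let $\sigma$ be the initial segment of this model that ends with the pivot. All the sequences below begin with $\sigma$, so they have the same target $T$ and the same ready worlds. Choose a shortest admissible sequence
\[
\lambda=\sigma\,w_1\cdots w_l\,x
\]
in which $x$ is a loss. By Theorem~\ref{THM:IRR}$(i)$, one of the $w_j$ is a gain; call it $z$. Set $r=\rho(z)$ and $a=\rho(x)$, and let $b$ be the parent of $x$. Then $x,r\in T$ and $z,a\notin T$. The worlds $r$ and $z$ are distinct. Both differ from $a$ and $b$, because $r,z$ have image $r$, while $a,b$ have image $a$.

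Minimality has two consequences. First, $b=w_l$, since otherwise we could place $x$ directly after $b$ and stop there. So $b$ is the only term of $\lambda$ that verifies a certain premise falsified by $x$. Second, each $w_j$ is the first verifier of some premise, since otherwise its deletion would affect neither admissibility nor any parent. Let $K$ be the set of first verifiers of premises in $\lambda$. Then $K$ has at most four elements. It contains all the $w_j$ and all parents, and in particular $r,z,a,b$.

Let $Y=\{w_1,\ldots,w_l,x\}$, and let $O$ be as in Lemma~\ref{LEM:TEST}. Let $Z$ consist of the worlds of $Y$ that are neither in $T$ nor ready. \emph{We claim that no ordering in $O$ ends with a world of $Z$.} Suppose that $\tau y\in O$ with $y\in Z$. Then $y\neq x$. Moreover, $b$ precedes $x$ in $\tau$, so $y\neq b$. We distinguish two cases: (a) $b=a$; (b) $b\neq a$.

Case (a). Let $Y'$ be the set of worlds that precede $x$ in $\tau$; it contains $a$. Starting from $\sigma$, append available worlds of $Y'\setminus\{a\}$ for as long as possible. Then append the ready world $a$, then the rest of $Y'$ in the order of $\tau$, and finally $x$. This sequence is admissible. None of its terms after $a$ is available before the arrival of $a$. So none of them is ready, and each has its parent at or after $a$. Hence they all have image $a$, and $x$ is a loss. As $y$ is omitted, this contradicts minimality.

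Case (b). Here $K=\{r,z,a,b\}$. The parent of $b$ lies in $K$ and has image $a$, so it is $a$. As $r$ and $a$ are ready, $y=z$. Delete $z$ from $\lambda$. The remaining $w_j$ other than $b$ are ready. Each of $b$ and $x$ is still preceded by all the worlds that precede it in $\sigma\tau$. So the new sequence is admissible, and the parent of $x$ is still $b$. The parent of $b$ is also still $a$. This is clear if $a$ precedes $z$ in $\lambda$. Otherwise the order in $\lambda$ is $r,z,a,b$, so $a$ comes directly before $b$, and $b$ is not available before $a$ arrives. Thus $x$ is still a loss, which again contradicts minimality.

The claim is proved. Give weight $\eta\in(0,1)$ to the worlds of $Z$, and weight 1 to the other worlds of $Y$. By the claim, every tail of every $\tau\in O$ lies in $[1,|Y|]$. Only worlds of $Z$ can be gains in $\sigma\tau$. So the gains contribute at most $\eta\,|Y|\,|O|$ to the sum in (\ref{EQ:TEST}). The loss $x$ in $\lambda$ contributes at most $-|Y|^{-|Y|}$. For small $\eta$ the sum is negative, contrary to Lemma~\ref{LEM:TEST}. \qed
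\end{proof}

For one premise the criterion can be read from the truth table.

\begin{corollary}\label{COR:ONE}
Let $AH\neq\emptyset$. Then $A|H$ p-supports $B|K$ if and only if each of the following lists contains an impossible event:
\[
\begin{array}{ll}
(1)\ & AH\no{B}K,\quad \no{A}HBK;\\
(2)\ & \no{H}\,\no{B}K,\quad AH\no{K},\quad \no{A}HBK;\\
(3)\ & \no{H}BK,\quad AH\no{B}K,\quad \no{A}H\no{K}.
\end{array}
\]
\end{corollary}
\begin{proof}
If all the events in a list are possible, choose one world from each, in the order shown. This gives an admissible sequence that ends with a loss. Conversely, let $x$ be a loss in a model. Then $x\in\no{A}H$, and its image is the first world $d$ of $AH$, which does not precede the pivot. So the pivot is $d$ or lies in $\no{H}$. If the pivot falsifies $B|K$, then $x\in BK$ and $d\notin BK$, which yields list (1) or (2). If the pivot verifies $B|K$, then $d\in\no{B}K$ and $x\notin\no{B}K$, which yields list (1) or (3). Now apply Theorem~\ref{THM:MAIN}. \qed
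\end{proof}

In particular, if $AC\neq\emptyset$, then $C|A$ p-supports its contrapositive $\no{A}|\no{C}$, its converse $A|C$, and its strengthening $C|AB$, whenever these are defined. Indeed, no world verifies one of the two conditionals and falsifies the other. In the next examples, where $A,B,C$ are logically independent, p-support fails.

\begin{example}[Denial of the antecedent]
The premises are $\no{A}$ and $C|A$, and the conclusion is $\no{C}$. In the admissible sequence $(\no{A}C,\,AC,\,A\no{C})$ each term is the parent of the next. The image of $A\no{C}$ is $\no{A}C$, so $A\no{C}$ is a loss.
\end{example}

\begin{example}[Transitivity]
The premises are $B|A$ and $C|B$, and the conclusion is $C|A$. In the admissible sequence $(\no{A}BC,\,AB\no{C},\,A\no{B}C)$ the pivot is $AB\no{C}$ and the target is $AC$. The image of the last term is the pivot, so the last term is a loss.
\end{example}

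\section{More than four premises}\label{SECT:MORE}
In this section we show that Theorem~\ref{THM:MAIN} is sharp. Given disjoint possible events $A$ and $B$, we write $A\prec B$ for the conditional event $A|(A\vee B)$. An ordering satisfies it when some world of $A$ precedes all the worlds of $B$.

\subsection{A loss that is always compensated}
\begin{theorem}\label{THM:FIVE}
There are a p-consistent family of five premises and an event $E$ such that the family p-supports $E$, although one of its models contains a loss.
\end{theorem}
\begin{proof}
Take six worlds $r,z,a,d,b,x$, and let
\[
\F=\{\,r\prec z,\ \ (z\vee d)\prec b,\ \ (a\vee d)\prec b,\ \ b\prec x,\ \ d\prec x\,\},\qquad E=r\vee d\vee x.
\]
The ready worlds are $r,a,d$. The world $z$ is a gain in every model, and only $x$ can be a loss. This happens exactly when $b$ is the parent of $x$ and $a$ is the parent of $b$, that is, in the single model $\pi^*=(r,z,a,d,b,x)$.

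Every ordering that begins with $r$ and lists $a,d,b,x$ in this order is a model. By (\ref{EQ:LUCE}), the conditional probability of $\pi^*$ among these orderings is $p_z/(p_z+p_a+p_d+p_b+p_x)$. Hence $\PrF(\pi^*)<p_z/p_x$. The sum in (\ref{EQ:TRANSFER}) is at least $p_z-p_x\PrF(\pi^*)$, which is positive. \qed
\end{proof}

\subsection{Hardness of p-support}
We now modify this example so that compensation depends on an exact count of orderings. A conditional event is given as input by listing the worlds that verify it and those that falsify it.

\begin{lemma}\label{LEM:THRESHOLD}
Let $\G_0$ and $\G_1$ be families of conditional events of the form $A\prec B$ on a set $Q$ of $q\geq1$ worlds. Suppose that $\G_0$ has $e_0$ models and that $\G_0\cup\G_1$ has $e_1>0$ models. Let $L\geq4(q+1)$ be an integer. In time polynomial in $L$ and in the size of the families, one can construct a p-consistent family $\F$ and an event $E$ such that
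\[
\F\text{ p-supports }E\iff e_0\leq4Le_1.
\]
\end{lemma}
\begin{proof}
Add to $Q$ the worlds $r,z,a,d,b,x$ and $c_1,\ldots,c_M$, where $M=L-q-1$. Let $E=r\vee x$. The family $\F$ consists of
\[
\begin{array}{l}
r\prec(z\vee d),\quad (z\vee d)\prec b,\quad (a\vee d)\prec b,\quad b\prec x,\\[2pt]
d\prec Q,\quad w\prec c_1\ \ (w\in Q),\quad c_j\prec c_{j+1}\ \ (j<M),\quad c_M\prec x,
\end{array}
\]
together with the members of $\G_0$, and with $(A\vee z)\prec B$ for each member $A\prec B$ of $\G_1$.

Let $R$ be the set of all worlds other than $r,z,a$. For an ordering $\sigma$ of $Q$, the sequence $(d,\sigma,c_1,\ldots,c_M,x)$ has $L$ inner gaps. Let $[\sigma,j]$ be the ordering of $R$ obtained by inserting $b$ in the $j$-th gap. We shall use the following fact:
\begin{quote}
$(*)$ If $\sigma$ is a model of $\G_0\cup\G_1$, every ordering that begins with $r$ and induces some $[\sigma,j]$ on $R$ is a model of $\F$.
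\end{quote}
In particular, $\F$ is p-consistent.

The ready worlds are $r$ and $a$. The world $a$ can be the parent only of $b$, the world $b$ only of $x$, and $x$ is never a parent. So $z$, $d$, the $c_j$, and the worlds of $Q$ always have image $r$, and they are gains. Only $x$ can be a loss. This happens exactly when $z,a,d$ occur in this order and $b$ follows $c_M$. Thus the models with a loss form the set
\[
D=\{(r,z,a,[\sigma,L]):\sigma\text{ is a model of }\G_0\}.
\]
Rescale the weights so that $p_x=1$. Let $\varepsilon$ be the total weight of $d$, $Q$, and the $c_j$. Then
\begin{equation}\label{EQ:SANDWICH}
p_z+\varepsilon-\PrF(D)\ \leq\ \sum_{\pi\in\M}\PrF(\pi)\Delta(\pi)\ \leq\ p_z+\varepsilon+p_b-\PrF(D).
\end{equation}
We set $\kappa=e_0/(4Le_1)$ and distinguish two cases: (a) $\kappa\leq1$; (b) $\kappa>1$.

Case (a). The tail starting at $b$ is at most $1+p_b+\varepsilon$ in $[\sigma,j]$, and it equals $1+p_b$ in $[\sigma,L]$. The tail starting at any other world is no larger in $[\sigma,j]$ than in $[\sigma,L]$. Moreover, $[\sigma,L]$ and $[\sigma',L]$ differ in at most $q$ tails, all between $1+p_b$ and $1+p_b+\varepsilon$. Therefore, for the law induced on $R$,
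\begin{equation}\label{EQ:COMPARE}
\Pr[\sigma,L]\leq(1+\varepsilon)\Pr[\sigma,j],\qquad \Pr[\sigma,L]\leq(1+\varepsilon)^q\Pr[\sigma',L].
\end{equation}
If $\sigma$ is a model of $\G_0$, all the $L$ orderings $(r,z,a,[\sigma,j])$ are models of $\F$. So the first inequality gives
\begin{equation}\label{EQ:B1}
\PrF(D)\leq(1+\varepsilon)/L.
\end{equation}
Next, since $p(R)\geq1$ and $p_a/(p_a+1)^2\leq1/4$,
\[
\Pr(D)=\frac{P(r)\,p_z\,p_a\sum_\sigma\Pr[\sigma,L]}{(p_z+p_a+p(R))(p_a+p(R))}\leq P(r)\,\frac{p_z}{4}\sum_\sigma\Pr[\sigma,L],
\]
where the sum has $e_0$ terms. By $(*)$, we have $\Pr(\M)\geq P(r)\sum_{\sigma',j}\Pr[\sigma',j]$, where the sum has $Le_1$ terms. Hence, by (\ref{EQ:COMPARE}),
\begin{equation}\label{EQ:B2}
\PrF(D)\leq\kappa\,p_z(1+\varepsilon)^{q+1}.
\end{equation}
Suppose that $\PrF(D)>p_z+\varepsilon$. Then $\varepsilon<1$, and (\ref{EQ:B1}) gives $p_z+\varepsilon<2/L\leq1/(2(q+1))$. It follows that $(1+\varepsilon)^{q+1}\leq1+2(q+1)\varepsilon$. By (\ref{EQ:B2}),
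\[
\PrF(D)\leq p_z+2(q+1)p_z\varepsilon\leq p_z+\varepsilon,
\]
a contradiction. So the left side of (\ref{EQ:SANDWICH}) is never negative, and p-support holds.

Case (b). Set $p_a=1$, and give weight $\eta$ to every world of $R$ other than $x$. The probability $\PrF(\pi)$ is proportional to $\omega(\pi)=1/\prod_{j\geq2}t_j(\pi)$. First let $p_r\to\infty$. Then $\omega(\pi)$ tends to 0 unless $\pi$ begins with $r$, in which case it is unchanged. Next let $\eta\to0$. The limits are finite, because every model ends with $x$, $a$, or $z$.

Finally let $p_z\to0$. On $D$, the limiting value of $\omega$ is $1/(2(2+p_z))$, which tends to $1/4$. The values of all the models that do not end with $z$ remain bounded. The models that begin with $r$ and end with $z$ are obtained from the $Le_1$ orderings $[\sigma,j]$ in $(*)$ by inserting $a$ anywhere. If exactly $i$ worlds of $R$ precede $a$, then $p_z\omega(\pi)$ tends to $2^{-(i+1)}$ for $0\leq i<|R|$, and to $2^{-|R|}$ for $i=|R|$. These numbers sum to 1. Therefore
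\[
\lim_{p_z\to0}\ \lim_{\eta\to0}\ \lim_{p_r\to\infty}\ \frac{\PrF(D)}{p_z}=\frac{e_0/4}{Le_1}=\kappa>1.
\]
Choose $p_z$ small, then $\eta$ small, and then $p_r$ large. We obtain $\PrF(D)>p_z+\varepsilon+p_b$. By (\ref{EQ:SANDWICH}), p-support fails. \qed
\end{proof}

\begin{theorem}\label{THM:HARD}
With the number of premises unbounded, deciding whether a p-consistent family p-supports a conclusion is \#P-hard under polynomial-time Turing reductions. This holds even if the worlds are listed explicitly and the conclusion is an unconditional event.
\end{theorem}
\begin{proof}
Counting the linear extensions of a partial order is \#P-complete (Brightwell \& Winkler, 1991). Let an order on $k$ elements be given, with $u$ and $v$ incomparable. Let $\alpha\in(0,1)$ be the proportion of its linear extensions in which $u$ precedes $v$. It suffices to compute such proportions. Indeed, if we add relations one at a time until the order is total, the product of the successive proportions is the reciprocal of the number of linear extensions.

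Take $\ell\geq4$, polynomial in $k$, such that $(2/3)^\ell<(4\cdot k!)^{-2}$. Let $J$ be the least positive integer with $2^J\geq4(k+3\ell+2J)$, and set $L=2^J$. Then $L=O(k+\ell)$. Let $Q$ consist of the $k$ elements and of new worlds
\[
y_1,\ldots,y_{2\ell-1},\qquad g_1,\ldots,g_\ell,\qquad f_1,f_1',\ldots,f_J,f_J'.
\]
Thus $L\geq4(|Q|+1)$. Let $\G_0$ express the given partial order and the relations $y_j\prec y_{j+1}$.

In a uniformly random model of $\G_0$, set $\beta_j=1$ if $g_j$ precedes $y_\ell$, and $\beta_j=0$ otherwise. The string $\beta$ can be generated by inserting $g_1,\ldots,g_\ell$ successively, at uniformly chosen places, into the sequence $y_1,\ldots,y_{2\ell-1}$. At step $j$ there are $2\ell+j-1$ places, and at most $\ell+j-1$ of them lie on either side of $y_\ell$. So each string has positive probability at most $(2/3)^\ell$. Moreover, the probability of each prefix is an explicit product. For $s\in\{0,1\}^\ell$, let $\gamma_s$ be the probability that $\beta\geq s$ in the lexicographic order. It is a sum of at most $\ell+1$ probabilities of prefixes, so it is computable in polynomial time.

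Let $\G_1$ consist of $u\prec v$, of the $J$ conditionals $f_i\prec f_i'$, and of
\[
\Bigl(g_j\vee\bigvee_{i<j,\ s_i=0}g_i\Bigr)\prec y_\ell\qquad\text{for each $j$ with }s_j=1.
\]
The conditionals in the last group are all satisfied exactly when $\beta\geq s$. The three groups concern disjoint sets of worlds, whose induced orderings are independent. So $e_1/e_0=\alpha\gamma_s/L$. By Lemma~\ref{LEM:THRESHOLD}, one query about p-support decides whether $4\alpha\gamma_s\geq1$.

For $s=0\cdots0$ this query decides whether $\alpha\geq1/4$. Exchanging $u$ and $v$ if necessary, we may assume that it is. As $s$ increases, $\gamma_s$ decreases from 1 to a value below $1/4$, by steps of at most $(2/3)^\ell$. A binary search on $s$ therefore locates $1/(4\alpha)$ in an interval of length at most $(2/3)^\ell$. This number is rational, with denominator at most $4\cdot k!$, and by the choice of $\ell$ it is the only such number in the interval. It can be recovered in polynomial time by continued fractions. \qed
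\end{proof}

\begin{remark}
With the worlds listed, p-entailment is decidable in polynomial time, by the tolerance test of Goldszmidt and Pearl (1991). The absence of losses is a coNP property, since a model with a loss can be checked in polynomial time. On the other hand, the polynomial hierarchy is contained in $\mathrm{P}^{\#\mathrm{P}}$ (Toda, 1991). So, unless that hierarchy collapses, p-support for arbitrary families has no characterization by a fixed number of quantifiers over orderings or sets of worlds followed by a polynomial-time test.
\end{remark}

\section{Concluding remarks}
The iterated conditional that characterizes p-validity also distinguishes among arguments that are not p-valid. We have expressed the difference between its prevision and the probability of the conclusion as an expected balance of gains and losses. This gave a logical characterization of p-irrelevance for any number of premises, and of p-support for at most four. With five premises a loss can be compensated under every assessment, and for arbitrary families deciding p-support is \#P-hard.

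We have not studied the value of $\mu$ when the conjunction of the premises has prevision zero, since the compound prevision formula does not determine it there. Nor have we classified the p-supported arguments with exactly five premises. On the psychological side, Corollary~\ref{COR:ONE} and Theorem~\ref{THM:MAIN} divide the invalid argument forms with at most four premises into two classes. Whether people endorse the p-supported forms more readily than the others is a question for experiment.

\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}}
\item Adams, E. W. (1975). \emph{The logic of conditionals}. Reidel.
\item Ayyer, A., Klee, S., \& Schilling, A. (2014). Combinatorial Markov chains on linear extensions. \emph{Journal of Algebraic Combinatorics, 39}. arXiv:1205.7074.
\item Bradley, R. (2005). Radical probabilism and Bayesian conditioning. \emph{Philosophy of Science, 72}.
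\item Brightwell, G. (1985). Universal correlations in finite posets. \emph{Order, 2}.
\item Brightwell, G., \& Winkler, P. (1991). Counting linear extensions. \emph{Order, 8}.
\item Castronovo, L., Pfeifer, N., \& Sanfilippo, G. (2026). Probabilistic weak contraposition. arXiv:2611.39500.
\item Flaminio, T., Gilio, A., Godo, L., \& Sanfilippo, G. (2023). On conditional probabilities and their canonical extensions to Boolean algebras of compound conditionals. \emph{International Journal of Approximate Reasoning, 159}.
\item Flaminio, T., Godo, L., \& Hosni, H. (2020). Boolean algebras of conditionals, probability and logic. \emph{Artificial Intelligence, 286}.
\item G\"ardenfors, P. (1982). Imaging and conditionalization. \emph{Journal of Philosophy, 79}.
\item Gilio, A., Over, D., Pfeifer, N., \& Sanfilippo, G. (2023). On independence and compound and iterated conditionals. In \emph{Human and Artificial Rationalities (HAR 2023)}. Springer.
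\item Gilio, A., Pfeifer, N., \& Sanfilippo, G. (2018). Probabilistic entailment and iterated conditionals. arXiv:1804.06187.
\item Gilio, A., \& Sanfilippo, G. (2014). Conditional random quantities and compounds of conditionals. \emph{Studia Logica, 102}.
\item Gilio, A., \& Sanfilippo, G. (2019). Generalized logical operations among conditional events. \emph{Applied Intelligence, 49}. arXiv:1804.10447.
\item Gilio, A., \& Sanfilippo, G. (2021). Iterated conditionals and characterization of p-entailment. In \emph{ECSQARU 2021}. arXiv:2109.04776.
\item Goldszmidt, M., \& Pearl, J. (1991). On the consistency of defeasible databases. \emph{Artificial Intelligence, 52}.
\item Holzer, S. (1985). On coherence and conditional prevision. \emph{Bollettino dell'Unione Matematica Italiana, Serie VI, 4-C}.
\item Lewis, D. (1976). Probabilities of conditionals and conditional probabilities. \emph{Philosophical Review, 85}.
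\item McGee, V. (1989). Conditional probabilities and compounds of conditionals. \emph{Philosophical Review, 98}.
\item Sanfilippo, G., Gilio, A., Over, D. E., \& Pfeifer, N. (2020). Probabilities of conditionals and previsions of iterated conditionals. \emph{International Journal of Approximate Reasoning, 121}. arXiv:1912.05696.
\item Toda, S. (1991). PP is as hard as the polynomial-time hierarchy. \emph{SIAM Journal on Computing, 20}.
\item van Fraassen, B. C. (1976). Probabilities of conditionals. In W. Harper \& C. Hooker (Eds.), \emph{Foundations of probability theory, statistical inference, and statistical theories of science} (Vol.~1). Reidel.
\item Winkler, P. (1983). Correlation among partial orders. \emph{SIAM Journal on Algebraic and Discrete Methods, 4}.
\end{list}
\end{document}
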